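# Sharp Spectral Estimates from Egonets: Beyond the Method of Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The egonets of radius $r$ of a weighted network determine its first $2r+1$ spectral moments. We ask how much spectral information is lost when only these moments are kept. We answer the question for networks made of small groups joined by local bridges, a class that includes every network whose egonets are trees. The egonets determine the sum of the $j$ largest eigenvalues, for all $j$, with normalized error of order $r^{-2}$. The moments give order $r^{-1}$, and both orders are optimal. The egonets also count the eigenvalues above a threshold at a resolution exponentially small in $r$, which yields a polynomial rate in Lück's approximation theorem for this class. The proof uses the moments of a scattering matrix tuned by a local iteration in the hyperbolic plane.

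## I. Introduction

The spread of a virus near the disease-free state is governed by the adjacency spectrum of the contact network. Often one can observe only anonymous neighborhoods of the nodes, called egonets. Preciado, Draief and Jadbabaie [1] turn such data into guaranteed spectral bounds in two steps. They compute $2r+1$ spectral moments from the egonets of radius $r$, and then optimize over the measures with these moments.

The second step is a classical moment problem. The first step discards almost all of the data, and this paper asks what that costs. One might expect the worst-case cost to be a constant factor. Indeed, moments locate the spectral density to order $1/r$ in Wasserstein distance, and unions of long cycles show that egonets can do no better (compare [3], [4]).

For the quantities attached to an epidemic threshold, the loss is much larger. Consider networks with $e$ edges, tree egonets, and absolute row sums at most $W$. We prove that the egonets confine each sum $\lambda_1+\dots+\lambda_j$ to an interval of length $O(eW/r^2)$. This is optimal, whereas the moments can leave an interval of length $\Omega(eW/r)$. The theorem also allows arbitrary clustering inside groups of bounded diameter. It assumes no randomness, no regularity, and no smoothness of the spectral density.

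Section II fixes notation and reviews earlier estimates. Section III constructs a scattering matrix, tunes it from the egonets, and derives the bounds. Section IV gives matching examples.

## II. Notation & Preliminaries

A weighted network $\mathcal H$ on $n$ nodes has a real symmetric adjacency matrix $A=[a_{uv}]$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Negative weights and diagonal entries are allowed. We fix $W>0$ such that $\sum_v|a_{uv}|\le W$ for all $u$.

The *egonet* $\mathcal H_{i,r}$ is the weighted subgraph induced on the nodes within $r$ hops of $i$, rooted at $i$. Two networks *have the same egonets* if a bijection between their nodes preserves the isomorphism class of $\mathcal H_{i,r}$. Such networks have the same spectral moments up to order $2r+1$ [1].

The letter $C$ denotes absolute constants, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf e_u$ is a coordinate vector. We write $\operatorname{tr}\operatorname{Log}X$ for the sum of the principal logarithms of the eigenvalues of $X$. The upper half-plane $\mathbb C_+$ carries the hyperbolic distance $d$, given by
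$$\sinh\frac{d(x,x')}2=\frac{|x-x'|}{2\sqrt{\operatorname{Im}x\,\operatorname{Im}x'}}.$$
For vectors, $d$ is the maximum over coordinates.

### A. Unstable Modes of Viral Spreading

With infection rate $\beta$ and recovery rate $\delta$, the mean-field SIS model linearizes to $\dot p=(\beta A-\delta I)p$. For $\tau=\delta/\beta$, and more generally for any real $\tau$, put
$$N(\tau)=\#\{i:\lambda_i>\tau\},\qquad E(\tau)=\sum_i(\lambda_i-\tau)_+ .$$
Thus $N(\tau)$ counts the unstable modes, and $\beta E(\tau)$ is their total growth rate.

Both quantities bound the cost of achieving $\lambda_1\le\tau$. By interlacing, at least $N(\tau)$ nodes must be removed. If edges are removed instead, their total absolute weight must be at least $E(\tau)$, because $X\mapsto\operatorname{tr}X_+$ is subadditive. Moreover,
$$\lambda_1+\dots+\lambda_j=\min_\tau\,\{j\tau+E(\tau)\}.\tag{1}$$
For $z=\tau+i\eta\in\mathbb C_+$ we also use the smoothed count
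$$N(\tau,\eta)=\sum_i\Big(\frac12+\frac1\pi\arctan\frac{\lambda_i-\tau}{\eta}\Big)=n+\frac1\pi\operatorname{Im}\operatorname{tr}\operatorname{Log}(A-z).$$

### B. Spectral Estimators Based on Moments

Moment bounds for $N(\tau)$ appear in [2]. Polynomial approximation gives $E(\tau)$ within $O(nW/r)$, and the same principle underlies the sampling algorithm of [3]. For integer weights and bounded $W$, Lück's argument [5] and its extension in [6] show that egonets determine $N(\tau)/n$, with an error that decays as a negative power of $\log r$.

More is known when the spectral density is under control. For regular graphs with tree egonets, the Chebyshev–Markov–Stieltjes inequalities give $N(\tau)/n$ to order $1/r$ [7], [8]. For random lifts of a fixed graph there is a local law [9]. These arguments do not cover a general weighted network, whose eigenvalues can cluster at every scale.

## III. Spectral Analysis Beyond Moments

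The following definition is based on Granovetter's local bridges [10].

**Definition 3.1.** An edge is a *tie* if it lies on no cycle of length at most $r$. The components left after deleting all ties are the *groups*. Throughout this section, $b$ is the number of ties, every group has diameter less than an integer $q$, and $r\ge10q$.

If the egonets are trees, then every edge is a tie and we can take $q=1$. In general, a node can recognize its ties by looking $r/2$ hops away. Hence the egonets determine $b$, the groups up to isomorphism, and whether the hypothesis on $q$ holds.

**Problem 1.** Find how much $E(\tau)$ and $N(\tau)$ can differ between two such networks with the same egonets.

Let $A_0$ be $A$ with the ties deleted. Each tie gives two directed ties, $f=(u,v)$ and its reverse $\check f=(v,u)$. We write $o(f)=u$ and $a_f=a_{uv}$. We write $f\to g$ if $g\ne\check f$ and $g$ starts in the group where $f$ ends.

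Contracting the groups gives a multigraph. A cycle of length $j$ in it lifts to a cycle of length at most $jq$ through a tie. Its girth therefore exceeds $r/q$.

### A. Eigenvalue Counts from a Scattering Matrix

A *reference* is a vector $\gamma\in\mathbb C_+^{2b}$ with $\gamma_{\check f}=a_f^2/\bar\gamma_f$. Put
$$\sigma_f=\sigma_{\check f}=\operatorname{sign}(a_f)\,\gamma_f/|\gamma_f|.$$
Define $J$ and $K$ by $J\mathbf e_f=\sigma_f\mathbf e_{\check f}$ and $K\mathbf e_f=\sqrt{\operatorname{Im}\gamma_f}\,\mathbf e_{o(f)}$, and set
$$h=A_0-z-\sum_g\gamma_g\mathbf e_{o(g)}\mathbf e_{o(g)}^T,\qquad S=I+2iK^Th^{-1}K,\qquad U=SJ.$$
The matrices $h$ and $S$ are symmetric and block diagonal, with one block for each group.

The next lemma is a version of the scattering formula of Gnutzmann and Smilansky [11] in which the reference is left free.

**Lemma 3.1.** *For every reference, $\|S\|\le1$, $\|U\|\le1$, and*
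$$\operatorname{tr}\operatorname{Log}(A-z)=\operatorname{tr}\operatorname{Log}h-\operatorname{tr}\operatorname{Log}(I-J)+\operatorname{tr}\operatorname{Log}(I-U).\tag{2}$$

*Proof.* Since $\operatorname{Im}h=-\eta I-KK^T$, expanding the square gives
$$\|S\xi\|^2=\|\xi\|^2-4\eta\|h^{-1}K\xi\|^2.$$
As $J$ is unitary, both norm bounds follow.

On the two coordinates of a tie, $J(I-J)^{-1}=(J+\sigma_f^2)/(1-\sigma_f^2)$. With $\theta=\arg\gamma_f$, we have $1-\sigma_f^2=-2ie^{i\theta}\sin\theta$. Hence this tie contributes $\gamma_f,\gamma_{\check f}$ to the diagonal of $-2iKJ(I-J)^{-1}K^T$, and $a_f$ off the diagonal. Therefore
$$h-2iKJ(I-J)^{-1}K^T=A-z.$$
Sylvester's identity now gives $\det(I-U)\det h=\det(I-J)\det(A-z)$.

In particular, $1$ is not an eigenvalue of $U$, so $I-U$ has its spectrum in the open right half-plane. The spectra of $h$ and $A-z$ lie in the lower half-plane. Thus both sides of (2) are continuous in $z$, and they differ by a constant in $2\pi i\mathbb Z$. Letting $z\to i\infty$ with $\gamma$ fixed, so that $U\to J$, shows that the constant is zero. ∎

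We approximate the last term of (2) by moments of $U$, in the manner of the Erdős–Turán inequality. For an integer $\ell\ge1$, let
$$P(x)=-\sum_{j=1}^{2\ell}\min\{1,2-j/\ell\}\,\frac{x^j}j,\qquad t=1-\frac1\ell.$$

**Lemma 3.2.** *For every reference,*
$$\big|\operatorname{Im}\operatorname{tr}\operatorname{Log}(I-U)-\operatorname{Im}\operatorname{tr}P(U)\big|\le C\ell^{-2}\|(I-tU)^{-1}\|_F^2.$$

*Proof.* Let $|x|\le1$ and $x\neq1$. Then $P(x)-\operatorname{Log}(1-x)=\sum_jc_jx^j$, where
$$c_j=0\ \ (j\le\ell),\qquad c_j=\frac1\ell-\frac1j\ \ (\ell\le j\le2\ell),\qquad c_j=\frac1j\ \ (j\ge2\ell).$$
The absolute second differences of $(c_j)$ sum to at most $3/\ell^2$. Multiplying the series by $(1-x)^2$ shows that its modulus is at most $3/(\ell|1-x|)^2$.

Its imaginary part is also at most $2\pi$ in modulus. Indeed, $|\arg(1-x)|\le\pi/2$, and $P$ is twice one Fejér mean of $\operatorname{Log}(1-x)$ minus another. Since $|1-tx|\le|1-x|+1/\ell$, the smaller of the two bounds is at most $C/(\ell|1-tx|)^2$.

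Now sum over the eigenvalues of $U$ and apply Schur's inequality to $(I-tU)^{-1}$. ∎

### B. Matched References from Local Egonets

An arbitrary reference only guarantees $\|(I-tU)^{-1}\|_F^2\le2b\ell^2$, which gives no decay in Lemma 3.2. We gain a factor $\ell$ by choosing $\gamma$ well.

Define the cavity map $T$ on $\mathbb C_+^{2b}$ by
$$(Ty)_f=a_f^2\Big[\Big(A_0-z-\sum_{g\ne\check f}y_g\mathbf e_{o(g)}\mathbf e_{o(g)}^T\Big)^{-1}\Big]_{vv},\qquad f=(u,v).$$
Only the $y_g$ with $f\to g$ affect this entry. The map $T$ is a holomorphic self-map of $\mathbb C_+^{2b}$, so it does not increase $d$, by the Schwarz–Pick lemma. This geometric view of the recursion is used in [12].

The reference *matched to* $y$ takes $\gamma_f$ to be the hyperbolic midpoint of $y_f$ and $a_f^2/\bar y_{\check f}$. It is a reference because $x\mapsto a_f^2/\bar x$ is an isometric involution.

Anantharaman [13] relates $\det(A-z)$ to non-backtracking walks weighted by an exact fixed point of the cavity equations. Egonets do not determine that fixed point. The next lemma needs only a vector that $T$ moves very little, however far it lies from the fixed point.

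**Lemma 3.3.** *Suppose that $d(y,Ty)\le1/\ell$ and $2(\ell+2)\le r/q$. For the reference matched to $y$,*
$$\|(I-tU)^{-1}\|_F^2\le Cb\ell.$$

*Proof.* Put $\tilde y=Ty$ and
$$\rho_f=\frac1{\sigma_f}\,\frac{y_f-\gamma_f}{y_f-\bar\gamma_f},\qquad\tilde\rho_f=\frac1{\sigma_f}\,\frac{\tilde y_f-\gamma_f}{\tilde y_f-\bar\gamma_f}.$$
The map $x\mapsto\sigma_f^{-1}(x-\gamma_f)/(x-\bar\gamma_f)$ is an isometry onto the unit disc with metric $2|d\rho|/(1-|\rho|^2)$. It sends $\gamma_f$ to $0$ and $a_f^2/\bar y_{\check f}$ to $\bar\rho_{\check f}$. Hence
$$\rho_{\check f}=-\bar\rho_f,\qquad|\rho_f-\tilde\rho_f|\le\frac1{2\ell},\qquad1-|\tilde\rho_f|^2\le e^{1/\ell}(1-|\rho_f|^2).\tag{3}$$
Define $R\mathbf e_f=\rho_f\mathbf e_{\check f}$ and $\tilde R\mathbf e_f=\tilde\rho_f\mathbf e_{\check f}$. By (3), $R$ is skew-Hermitian and $\|R-\tilde R\|\le1/(2\ell)$. It follows that $\|(I-\tilde R)^{-1}\|\le2$.

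*Step 1: a non-backtracking matrix.* The matrix $\Omega=JR$ is diagonal, with entries $\sigma_f\rho_f$ of modulus less than one. Thus
$$\Gamma=(I-S\Omega)^{-1}S=S+S\Omega S+\cdots$$
is symmetric and has the same blocks as $S$.

Fix $f=(u,v)$. Let $\zeta=\Gamma\mathbf e_{\check f}$ and $\xi=\mathbf e_{\check f}+\Omega\zeta$, so that $\zeta=S\xi$. We claim that
$$\zeta_{\check f}=\sigma_f^{-1}\tilde\rho_f\,\xi_{\check f}.\tag{4}$$
Put $\psi=-2h^{-1}K\xi$, so that $\zeta=\xi-iK^T\psi$. There are then numbers $\chi_g$ with
$$2\sqrt{\operatorname{Im}\gamma_g}\,\xi_g=\chi_g+\gamma_g\psi_{o(g)},\qquad2\sqrt{\operatorname{Im}\gamma_g}\,\zeta_g=\chi_g+\bar\gamma_g\psi_{o(g)}.\tag{5}$$
The equation $h\psi=-2K\xi$ becomes $(A_0-z)\psi=-\sum_g\chi_g\mathbf e_{o(g)}$.

For $g\ne\check f$, the relation $\xi_g=\sigma_g\rho_g\zeta_g$ means that $\chi_g=-y_g\psi_{o(g)}$. The definition of $T$ therefore gives $\psi_v=-\chi_{\check f}\tilde y_f/a_f^2$. For $g=\check f$, the two right-hand sides of (5) are now $\chi_{\check f}(1-\tilde y_f/\bar\gamma_f)$ and $\chi_{\check f}(1-\tilde y_f/\gamma_f)$. Since $\sigma_f^2=\gamma_f/\bar\gamma_f$, this proves (4).

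By (4) and the definition of $\xi$, we have $\xi_{\check f}(1-\tilde\rho_f\rho_{\check f})=1$. Define
$$B_{gf}=\sigma_f(1-\tilde\rho_f\rho_{\check f})\,\Gamma_{g\check f}\quad\text{if }f\to g,$$
and $B_{gf}=0$ otherwise. Multiplying $\zeta=S\xi$ by $\sigma_f/\xi_{\check f}$ gives column $f$ of the identity
$$\tilde R+B=S(J+\Omega B)=U(I+RB).\tag{6}$$

*Step 2: powers of $B$.* Put $\kappa_f=1-|\rho_f|^2$ and $\mu_f=1+|\rho_f|^2$. Both are unchanged when $f$ is reversed. Applying $\|S\|\le1$ to column $f$ of (6) gives
$$\sum_g|B_{gf}|^2\kappa_g\le1-|\tilde\rho_f|^2\le e^{1/\ell}\kappa_f.\tag{7}$$
By (3), $|1-\tilde\rho_f\rho_{\check f}|/\mu_f$ lies between $e^{-1/\ell}$ and $e^{1/\ell}$. The symmetry of $\Gamma$ then gives
$$|B_{gf}|\le e^{2/\ell}\,\frac{\mu_f}{\mu_g}\,|B_{\check f\check g}|.\tag{8}$$

For a walk $\omega=(f_0\to\dots\to f_j)$, let $B_\omega$ be the product of the entries of $B$ along it, and let $\check\omega$ be its reversal. The ratios in (8) telescope, and $1\le\mu_f\le2$. Hence
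$$|B_\omega|^2\le2e^{2j/\ell}|B_\omega||B_{\check\omega}|\le e^{2j/\ell}\Big(|B_\omega|^2\frac{\kappa_{f_j}}{\kappa_{f_0}}+|B_{\check\omega}|^2\frac{\kappa_{f_0}}{\kappa_{f_j}}\Big).$$
Sum over all walks with $j$ steps, and iterate (7) for each of the two terms. This gives $\sum_\omega|B_\omega|^2\le4be^{3j/\ell}$.

By the girth bound, a walk with at most $\ell+1$ steps is determined by its first and last ties. Consequently, for any coefficients $p_j$,
$$\Big\|\sum_{j=0}^{\ell+1}p_jB^j\Big\|_F^2\le Cb\sum_j|p_j|^2.\tag{9}$$

*Step 3: an approximate inverse.* Let $L=I-UR$, so that $\|L\|\le2$. Identity (6) says $LB=U-\tilde R$. Therefore
$$I-U=I-\tilde R-LB,\qquad(I-U)(I+R)=L(I-B)+R-\tilde R.$$
Put
$$Q=\sum_{j=1}^\ell\Big(1-\frac{j-1}\ell\Big)B^j,\qquad Z=I+(I+R)Q.$$
Since $(I-B)Q=B-\ell^{-1}\sum_{j=2}^{\ell+1}B^j$, we obtain $(I-tU)Z=I-\tilde R+Y$, where
$$Y=-\frac1\ell L\sum_{j=2}^{\ell+1}B^j+(R-\tilde R)Q+\frac1\ell UZ.$$
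By (9), $\|Z\|_F\le C\sqrt{b\ell}$ and $\|Y\|_F\le C\sqrt{b/\ell}$. Finally,
$$(I-tU)^{-1}=\big(Z-(I-tU)^{-1}Y\big)(I-\tilde R)^{-1},$$
and $\|(I-tU)^{-1}\|\le\ell$. The lemma follows. ∎

It remains to find $y$ locally. Call a quantity *visible within distance $m$* of a node if it is determined by the egonet of radius $m$ with its ties marked. For $m\le r/2$, such a quantity is determined by the unmarked egonet of radius $r$.

**Lemma 3.4.** *Let $k\ge1$ be an integer and let $D=2+\log_+\frac W{kq\eta}$. There is a vector $y$ with $d(y,Ty)\le8D/k$ such that each $y_f$ is visible within distance $2kq+1$ of $o(f)$.*

*Proof.* See the Appendix. ∎

### C. Bounds on the Spectrum

Write $\Lambda(\eta)=1+\log_+\dfrac W{r\eta}$.

**Theorem 3.5.** *There is a function $\varphi$ of rooted egonets, depending only on $r,q,W,\tau,\eta$, such that every network as in Definition 3.1 satisfies*
$$\Big|N(\tau,\eta)-\sum_{i=1}^n\varphi(\mathcal H_{i,r})\Big|\le C\,\frac{bq}r\,\Lambda(\eta).$$

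*Proof.* Take $k=\lfloor r/(10q)\rfloor$ and $D$ as in Lemma 3.4, and put $\ell=\lfloor k/(8D)\rfloor$. It suffices to achieve error $CbD/k$.

If $\ell=0$, use the smoothed count of $A_0$. It is a sum over groups, and its error is at most $\operatorname{rank}(A-A_0)\le2b\le16bD/k$.

If $\ell\ge1$, take $y$ from Lemma 3.4 and the reference matched to it. The hypotheses of Lemma 3.3 hold, since $\ell\le k/16$. By Lemmas 3.1–3.3, the number
$$n+\frac1\pi\operatorname{Im}\big[\operatorname{tr}\operatorname{Log}h-\operatorname{tr}\operatorname{Log}(I-J)+\operatorname{tr}P(U)\big]\tag{10}$$
is within $Cb/\ell\le CbD/k$ of $N(\tau,\eta)$.

Split (10) among the groups. Each group receives its number of nodes, its block of $h$, half of the term of each incident tie, and the entries $P(U)_{ff}$ of the ties starting in it. These entries involve closed walks of at most $2\ell$ ties, which stay within $\ell$ ties of the group. The share of a group is therefore visible from each of its nodes within distance
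$$2kq+2+(\ell+1)q\le3kq\le r/2.$$

In both cases, define $\varphi$ by dividing the share of a group equally among its nodes. ∎

We can now solve Problem 1 for $E$. Primes refer to the second network.

**Theorem 3.6.** *Let $\mathcal H$ and $\mathcal H'$ be as in Definition 3.1, with the same egonets of radius $r$. For all $\tau$ and $j$,*
$$|E(\tau)-E'(\tau)|\le C\,\frac{bqW}{r^2},\qquad\Big|\sum_{i\le j}(\lambda_i-\lambda_i')\Big|\le C\,\frac{bqW}{r^2}.$$

*Proof.* By (1), it suffices to prove the first bound. Rescale so that $W=1$, and let
$$s(z)=\operatorname{tr}(A-z)^{-1}-\operatorname{tr}(A'-z)^{-1}.$$
The function $\pi(N(\tau,\eta)-N'(\tau,\eta))$ is harmonic, and its gradient has length $|s(z)|$. Theorem 3.5 and the gradient estimate on a disc of radius $\eta/2$ give
$$|s(\tau\pm i\eta)|\le Cbq\,\frac{\Lambda(\eta)}{r\eta}.\tag{11}$$

The matrices $A_0$ and $A_0'$ have the same spectrum. Hence $|N-N'|\le4b$ everywhere, and $N-N'$ vanishes outside $[-1,1]$. Integration by parts gives $|s(z)|\le Cb$ when $|\operatorname{Re}z|\ge3/2$.

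Write $z=w+1/w$ with $|w|>1$. On the circle $|w|=1+1/r$, either $|\operatorname{Re}z|\ge3/2$ or $|\operatorname{Im}z|\ge1/(2r)$. In both cases $|s|\le Cbq$. The moments agree up to order $2r+1$, so $w^{2r}s$ is bounded at infinity. The maximum principle gives $|s|\le Cbq|w|^{-2r}$ outside this circle. Since $|w|\ge1+|\operatorname{Im}z|/2$,
$$|s(\tau\pm i\eta)|\le Cbq\,(1+\eta/2)^{-2r}\qquad(\eta\ge2/r).\tag{12}$$

The function $(z-\tau)s(z)$ has no pole on the line $\operatorname{Re}z=\tau$. Its residues to the right of this line sum to $E'(\tau)-E(\tau)$. Integrating along the line and using (11) and (12), we get
$$|E(\tau)-E'(\tau)|\le Cbq\Big(\frac1r\int_0^{2/r}\Lambda(\eta)\,d\eta+\int_0^\infty\eta(1+\eta/2)^{-2r}d\eta\Big)\le\frac{Cbq}{r^2}.\qquad∎$$

**Corollary 3.7.** *Under the same hypotheses, for all $\tau$ and $\eta>0$,*
$$N(\tau+\eta)\le N'(\tau-\eta)+C(n+b)\,\frac qr\Big(1+\log_+\frac W\eta\Big).\tag{13}$$
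*If the weights are integers and $W\ge1$, then*
$$\sup_\tau|N(\tau)-N'(\tau)|\le C(n+b)\Big(\frac{q\log2W}r\Big)^{1/3}.\tag{14}$$

*Proof.* The tails of the arctangent give
$$N(\tau+\eta)\le N(\tau,\eta/r)+n/r,\qquad N'(\tau,\eta/r)\le N'(\tau-\eta)+n/r.$$
Theorem 3.5 now yields (13).

For (14) we use the integrality argument of [5], [6]. Pool the $2n$ eigenvalues of the two networks. The product of their nonzero differences, over ordered pairs, is a Galois-invariant algebraic integer. It is therefore a nonzero integer, and each factor has modulus at most $2W$. So for $M\ge1$ and $\theta=(2W)^{-M}$, at most $4n^2/M$ of these differences have modulus at most $\theta$.

Let $\lambda$ be a most frequent eigenvalue in $[\tau-\theta/2,\tau+\theta/2]$, if there is one. Suppose that $m$ eigenvalues in this interval differ from $\lambda$. Every eigenvalue in the interval then differs from at least $m$ others there, so $m\le2n/\sqrt M$.

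One of $(\tau-\theta/2,\tau]$ and $(\tau,\tau+\theta/2]$ omits $\lambda$. Applying (13) across that interval gives
$$N(\tau)-N'(\tau)\le\frac{2n}{\sqrt M}+C(n+b)\frac{qM\log2W}r.$$
Take $M=(r/(q\log2W))^{2/3}$ and use symmetry. If this $M$ is less than one, (14) is trivial. ∎

**Remark 3.1.** For a fixed tolerance $\varepsilon(n+b)$ in the count and large $r/q$, (13) resolves the threshold to within $We^{-c\varepsilon r/q}$, with $c>0$ absolute. Approximating a step function by bounded polynomials of degree $O(r)$ only resolves it to order $W/r$ in the interior of $[-W,W]$.

## IV. Tightness of the Bounds

Each example can be made arbitrarily large by taking disjoint copies.

**Example 4.1 (Egonets cannot beat $r^{-2}$).** Let $g\in\{2r+2,2r+4\}$ be divisible by four. One cycle of length $2g$ and two cycles of length $g$ have the same egonets, with $q=1$, $b=2g$ and $W=2$. A cycle whose length $m$ is divisible by four has $E(0)=2\cot(\pi/m)$. The two networks therefore differ in $E(0)$ by
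$$2\cot\frac\pi{2g}-4\cot\frac\pi g=2\tan\frac\pi{2g}\ge\frac\pi4\,\frac{bW}{g^2}.$$
Both spectra are symmetric, so $E(0)$ is the sum of the $n/2$ largest eigenvalues. Thus both bounds in Theorem 3.6 have the optimal order in $r$.

**Example 4.2 (Moments cannot beat $r^{-1}$).** Bernstein [14] proved that the uniform distance on $[-1,1]$ from $|x|$ to the polynomials of degree $2r$ exceeds $c/r$, for an absolute $c>0$. Hence, on a sufficiently fine finite set of rationals in $(0,1]$, the function $x$ has distance at least $c/r$ from the span of $1,x^2,\dots,x^{2r}$.

Apply linear programming duality and clear denominators. This gives integers $\nu_x$, not all zero, with
$$\sum_x\nu_xx^{2j}=0\quad(0\le j\le r),\qquad\sum_x\nu_xx\ge\frac cr\sum_x|\nu_x|.$$
Let $\mathcal H$ consist of $\nu_x$ disjoint edges of weight $x$ for each $\nu_x>0$. Build $\mathcal H'$ in the same way from the negative $\nu_x$.

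These networks have the same size and the same moments up to order $2r+1$, and $q=W=1$. Their values of $E(0)$ differ by at least $2cb/r$. No processing of the moments can recover the missing factor $r$, even for forests.

**Example 4.3 (Some hypothesis is needed).** For sparse networks with bounded groups, Theorem 3.6 gives $O(nW/r^2)$. This rate does not hold for all networks.

Compare the hypercube of dimension $m=2r+2$ with two copies of its antipodal quotient. All egonets are Hamming balls of radius $r$. The cube has eigenvalues $m-2j$ with multiplicity $\binom mj$, and the quotient retains those with $j$ even. The values of $E(0)$ therefore differ by
$$\Big|\sum_{j\le r}(-1)^j\binom mj(m-2j)\Big|=2\binom{2r}r,$$
which has order $nW/r^{3/2}$ with $W=m$.

## V. Conclusions

For sparse networks of bounded groups joined by local bridges, reducing the egonets to spectral moments costs exactly one power of $r$. The worst-case uncertainty in $E(\tau)$, and in the partial sums of the eigenvalues, rises from order $nW/r^2$ to order $nW/r$. The lost information is recovered by taking moments of a locally matched scattering matrix.

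The bounds concern a positive fraction of the spectrum and do not sharpen estimates of $\lambda_1$ alone. We have not optimized the constants. We also do not claim that the logarithm in (13) or the exponent $1/3$ in (14) is optimal.

## Appendix: Proof of Lemma 3.4

*A fixed point.* For $f=(u,v)$, unfold the network beyond $f$. For each walk $f=f_0\to\dots\to f_j$, take a copy of the group where $f_j$ ends, and join consecutive copies by the corresponding tie. The resulting adjacency operator $\hat A_f$ has norm at most $W$. Put
$$y_f^*(z)=a_f^2\,[(\hat A_f-z)^{-1}]_{vv}.$$
The Schur complement formula gives $Ty^*(z)=y^*(z)$.

Let $\eta_0=\max\{\eta,W/(kq)\}$ and $z_0=\tau+i\eta_0$. Each $y_f^*$ maps $\mathbb C_+$ holomorphically to itself, so
$$d(y^*(z),y^*(z_0))\le\log(\eta_0/\eta)=D-2.$$

*A local starting point.* Let $\psi=(\hat A_f-z_0)^{-1}\mathbf e_v$. Let $\phi$ be the corresponding vector for the ball of radius $kq$ around $v$ in the unfolded graph, extended by zero. Put $y_f^0=a_f^2\phi_v$, which is visible within distance $kq+1$ of $u$.

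Write $\psi^{(j)},\phi^{(j)}$ for the restrictions to the nodes at distance $j$ from $v$. Both vectors solve the same equation on the ball. For $0\le j\le kq$, Green's identity therefore gives
$$\phi_v-\psi_v=(\phi^{(j)})^T\hat A_f\psi^{(j+1)}-(\psi^{(j)})^T\hat A_f\phi^{(j+1)}.$$
Averaging over $j$ and using Cauchy–Schwarz, we get
$$|\phi_v-\psi_v|\le\frac{2W}{kq}\|\phi\|\|\psi\|=\frac{2W}{kq\,\eta_0}\sqrt{\operatorname{Im}\phi_v\,\operatorname{Im}\psi_v}.$$
Thus $d(y^0,y^*(z_0))\le2\operatorname{arsinh}1<2$, and so $d(y^0,y^*(z))\le D$.

*The iteration.* We use Halpern's anchored iteration [15], with the rate argument of Sabach and Shtern [16]. Put $\theta_j=j/(j+2)$. In each coordinate, let $y^{j+1}$ be the point a fraction $\theta_{j+1}$ of the way along the geodesic from $y^0$ to $Ty^j$.

Hyperbolic balls are convex, so every $y^j$ and $Ty^j$ stays within $D$ of $y^*(z)$. In particular, $d(y^0,Ty^j)\le2D$. Let $\delta_j=d(y^{j+1},y^j)$ and $\delta_{-1}=0$. Convexity of the hyperbolic distance and nonexpansiveness of $T$ give
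$$\delta_j\le\theta_{j+1}\delta_{j-1}+2D(\theta_{j+1}-\theta_j).$$
Equivalently,
$$(j+2)(j+3)\delta_j\le(j+1)(j+2)\delta_{j-1}+4D.$$
Hence $\delta_k\le4D/(k+3)$, and
$$d(y^k,Ty^k)\le\delta_k+2D(1-\theta_{k+1})\le8D/k.$$
Each step increases the distance of visibility by at most $q$. So $y=y^k$ has the required properties. ∎
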